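# A THREE-STEP PROOF OF VASWANI'S ERROR BOUNDS FOR PARTICLE FILTERING WITH AN INCORRECT MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Vaswani's bounds on the two one-step error coefficients of a particle filter that uses an incorrect transition kernel. As in the original setting, the likelihood is bounded and the unnormalized filter kernels are mixing. The proof consists of three independent one-line estimates and uses no result from filter stability theory. Each bound holds whenever its denominator is positive. We correct a sign in the printed positivity condition and show by example that the correction is necessary and the constants are attained. The same estimates give bounds that do not involve the accumulated model error.

## 1. INTRODUCTION

A particle filter (PF) run with an incorrect transition kernel makes two errors. The exact filter of the incorrect model differs from the true posterior, and finitely many particles only approximate that filter. For mixing kernels, Le Gland and Oudjane [2] control these errors by weighted sums of one-step coefficients $\delta_k$ and $\rho_k$. The main theorem of Vaswani [1, Theorem 3] bounds both coefficients by increasing functions of the current and the accumulated model error.

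The proof in [1] first estimates the distance between two unnormalized posteriors, then the distance between their normalizing constants, and then the effect of a filter kernel on a signed measure. It also imports three results from [2]: a normalization inequality, Lemma 3.5 and Remark 5.10.

We work with functions of the previous state instead of measures on the next one. Centering the test function cancels the normalizing constant of the incorrect filter, so that constant never has to be estimated. Everything else concerns one scalar function per model, the likelihood of the new observation given the previous state. This removes the first two estimates and all three imported results, and reduces the third estimate to a single integral. It also shows that the accumulated model error can be dropped from the bound on $\rho_k$.

**Related Work:** The theorem is due to Vaswani [1], and the coefficients and the mixing framework come from [2]. Our tools are elementary and known. Centering a test function to compare normalized measures is a standard device for Feynman–Kac models; see Del Moral [3]. The comparison of total masses in our Step 2 is the usual consequence of mixing, and it underlies the use of [2, Remark 5.10] in [1]. Step 3 is a scalar form of inequality (9) of [1]. Our contribution is the shorter route through these ideas, together with the corollary and example of Section 2.

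Normalization inequalities of the kind used in [1] also appear in Sprungk [4, Theorem 8] and in González et al. [5, Proposition 2.9]. Del Moral and Gerber [6] use the same type of distance between unnormalized kernels to obtain time-uniform bounds under different assumptions. None of these results is needed below.

**System Model:** The state is a Markov chain on a measurable space $E$. Its true transition kernel at time $k$ is $Q_k^b$, while the filter uses $Q_k^a$. The observation $Y_k$ has likelihood $\psi_k(x)\ge 0$ given the state $x$. We fix the observation sequence throughout. Our conclusions therefore hold almost surely whenever their assumptions do. The exact filters that process these observations with $Q^b$ and with $Q^a$ are denoted by $\pi_k^{b,b}$ and $\pi_k^{b,a}$.

**Particle Filtering Algorithm:** The bootstrap PF [7] moves $N$ particles with $Q_k^a$, weights them by $\psi_k$ and resamples. It approximates $\pi_k^{b,a}$. The algorithm enters this paper only through the coefficient $\rho_k$.

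**Notation:** For a finite signed measure $m$, let $(m,f)=\int f\,dm$ and $\|m\|=\sup_{\|f\|_\infty\le1}|(m,f)|$. All test functions are bounded and measurable. For a nonnegative kernel $R$, let $Rf(x)=\int R(x,dx')f(x')$. For a probability measure $m$ with $(m,R1)>0$, the probability measure $\bar Rm$ is defined by
$$(\bar Rm,f)=\frac{(m,Rf)}{(m,R1)}.$$

**Organization of the Paper:** Section 2 states the theorem, a corollary and an example. Section 3 gives the consequences for change detection, and Section 4 concludes. The proof of the theorem is in Section 5 (Appendix).

## 2. BOUNDING APPROXIMATION ERRORS

Fix a time $k$ and drop it from the notation. Put $\mu=\pi_{k-1}^{b,a}$ and $\nu=\pi_{k-1}^{b,b}$, and assume that $S=\sup_x\psi_k(x)$ is finite.

**Definition 1** *For $i\in\{a,b\}$, the* **unnormalized filter kernel** *and its* **mass function** *are*
$$R^i(x,dx')=\psi_k(x')\,Q_k^i(x,dx'),\qquad r^i(x)=R^i(x,E).$$

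**Definition 2** *The kernel $R^i$ is* **mixing** *if there are $\epsilon_i\in(0,1]$ and a nonzero finite measure $\lambda^i$ such that*
$$\epsilon_i\lambda^i(B)\le R^i(x,B)\le\lambda^i(B)/\epsilon_i$$
*for all $x\in E$ and all measurable $B\subset E$.*

As in [1], both kernels are assumed to be mixing. In particular $r^a$ and $r^b$ are positive, so all normalizations below are defined. The constants $\epsilon_a$ and $\epsilon_b$ are written $\epsilon_k^{b,a}$ and $\epsilon_k^b$ in [1].

Since $\pi_k^{b,a}=\bar R^a\mu$, the coefficients to be bounded are
$$\delta=\sup_{\|\phi\|_\infty\le1}|(\bar R^a\mu-\bar R^b\mu,\phi)|,\qquad 
\rho=\frac{S}{\inf_m(m,r^a)}=\frac{S}{\inf_x r^a(x)},$$
where $m$ ranges over probability measures on $E$.

### 2.1. Error Bounds in Terms of the Kernel Distance

**Definition 3** *The* **model error per time step** *is*
$$D=\sup_x\|R^b(x,\cdot)-R^a(x,\cdot)\|.$$

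When the kernels have densities, this equals $\sup_x\int\psi_k(x')|Q_k^b(x,x')-Q_k^a(x,x')|\,dx'$, which is $D_{Q,k}$ in [1].

**Definition 4** *The* **accumulated model error** *is $\tilde D=\lambda^b(E)\,\|\mu-\nu\|$.*

This is $\tilde D_{k-1}$ in [1]. Finally, the quantities $A_k$ and $C$ of [1] are
$$A=(\mu,r^b),\qquad C=(\nu,r^b).$$

**Theorem 1** *(Theorem 3 of [1]) Let $S<\infty$ and let $R^a$ and $R^b$ be mixing. Each of the following four inequalities holds whenever its denominators are positive:*
$$\delta\le\frac{2D}{A}\le\frac{2D}{C-\tilde D/\epsilon_b}=:f_\delta(D,\tilde D),\tag{1}$$
$$\rho\le\frac{S}{\epsilon_a^2(A-D)}\le\frac{S}{\epsilon_a^2\,(C-\tilde D/\epsilon_b-D)}=:f_\rho(D,\tilde D).\tag{2}$$
*All the denominators are positive if*
$$C>\tilde D/\epsilon_b+D.\tag{3}$$
*For fixed $C,S,\epsilon_a,\epsilon_b$, on the region (3), both $f_\delta$ and $f_\rho$ are nondecreasing in $D$ and in $\tilde D$. As functions of $D$, $f_\delta$ is linear, while $f_\rho$ and $f_\delta+f_\rho$ are strictly convex with strictly increasing derivatives of all orders.*

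**Remark on the hypotheses:** The assumptions printed in [1] are (i) $A>D$ and (ii) $C>\tilde D/\epsilon_b-D$. The minus sign in (ii) is evidently a misprint, since the last step of the proof there needs (3). If (3) fails, then $f_\rho$ is negative or undefined, whereas $\rho>0$. Thus Theorem 1 covers every case in which the printed conclusion is true. Under (3), assumption (i) holds automatically.

**Corollary 1:** *Under the assumptions of Theorem 1, let $L=\inf_x r^b(x)>0$ and $U=\sup_x r^b(x)$. Then*
$$\delta\le\frac{2D}{L},\qquad 
\rho\le\frac{S}{\epsilon_a^2(U-D)}\ \text{ if } D<U,\qquad 
\rho\le\frac{S}{L-D}\ \text{ if } D<L.$$

**Proof of Corollary:** The first bound follows from (1) and $A\ge L$. For the second, take the supremum over $z$ in (6) of the Appendix. The third follows from $r^a\ge r^b-D\ge L-D$. ∎

None of these bounds involves $\tilde D$. Since $U\ge\max(A,C)$, the second is at least as strong as both bounds in (2). In particular, the term $\tilde D/\epsilon_b$ can be deleted from $f_\rho$.

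**Example:** Let $E=\mathbb R$, and let $u_j$ be the uniform law on $[j-1,j)$. For all $x$ and $k$, take
$$Q^b(x,\cdot)=\tfrac16u_1+\tfrac13u_2+\tfrac12u_3,\qquad Q^a(x,\cdot)=\tfrac16u_1+\tfrac56u_3 .$$
Let $Y_k=h(X_k)+w_k$, where $h=0$ on $[0,2)$, $h=2$ elsewhere, and the noises $w_k$ are independent and uniform on $[0,1]$. Start both filters from the same law.

With probability $1/4$, both $Y_1$ and $Y_2$ lie in $[0,1]$. On this event, for $k=1,2$, the likelihood $\psi_k$ is the indicator of $[0,2)$, and
$$R^b(x,\cdot)=\tfrac16u_1+\tfrac13u_2=:\lambda^b,\qquad R^a(x,\cdot)=\tfrac16u_1=:\lambda^a .$$
The posteriors are $\pi_k^{b,b}=\frac13u_1+\frac23u_2$ and $\pi_k^{b,a}=u_1$. Hence
$$\epsilon_a=\epsilon_b=S=1,\quad A=C=\tfrac12,\quad D=\tfrac13,\quad\delta=\tfrac43,\quad\rho=6 .$$

At $k=1$ we have $\tilde D=0$, and all four inequalities in (1) and (2) are equalities. At $k=2$ we have $\tilde D=\frac23$. The printed assumptions (i) and (ii) then hold, but $f_\delta=-4$ and $f_\rho=-2$, so the sign correction is necessary. The bounds of Corollary 1 are exact at both times.

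## 3. THE CHANGE DETECTION PROBLEM

In the application of [1], developed further in [8], $Q^a$ describes the nominal system and $Q^b$ describes the system after a change. Then $D$ measures the rate of change. One detection statistic is the negative log likelihood of the new observation under the nominal filter,
$$OL=-\log(\mu,r^a).$$
Average $r^a\ge r^b-D$ under $\mu$ and use (7) of the Appendix. Under the assumptions of Theorem 1 and condition (3), this gives
$$OL\le-\log(A-D)\le-\log\big(C-\tilde D/\epsilon_b-D\big),$$
which is inequality (5) of [1].

If $D<L$, the same pointwise inequality gives $OL\le-\log(L-D)$. This bound depends only on the current observation and the two current kernels, however long the change has lasted.

Similarly, the model error bound of [2] has the form $\sum_kc_k\delta_k$, with weights $c_k\ge0$ determined by the mixing constants of the true model. Restoring the time index, Corollary 1 gives
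$$\sum_kc_k\delta_k\le\sum_k\frac{2c_k}{L_k}\,D_k .$$
For a fixed true model and fixed observations, the right side is linear in the rates of change.

Corollary 3 of [1] draws further conclusions about the total error from additional assertions on how $\epsilon_a$ and $\tilde D$ vary with the model. Those assertions are not part of the main theorem, and we neither use nor claim them.

## 4. CONCLUSION

For mixing kernels and a bounded likelihood, the main theorem of [1], with its positivity condition corrected, follows from one centering identity and two estimates on mass functions. Its constants are attained. The same argument bounds both one-step coefficients without reference to the accumulated model error.

## 5. APPENDIX

**Proof of Theorem 1:** Definition 3 says that for every $x$ and every test function $f$,
$$|R^bf(x)-R^af(x)|\le D\,\|f\|_\infty.\tag{4}$$

*Step 1.* Given $\|\phi\|_\infty\le1$, put $f=\phi-(\bar R^a\mu,\phi)$. Then $\|f\|_\infty\le2$ and $(\mu,R^af)=0$. So, by (4),
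$$A\,|(\bar R^b\mu-\bar R^a\mu,\phi)|=|(\mu,R^bf)|=|(\mu,R^bf-R^af)|\le2D.\tag{5}$$
This is the first inequality in (1).

*Step 2.* For all $x,z\in E$, Definition 2 with $B=E$ and (4) with $f=1$ give
$$r^a(x)\ge\epsilon_a\lambda^a(E)\ge\epsilon_a^2\,r^a(z)\ge\epsilon_a^2\,\big(r^b(z)-D\big).\tag{6}$$
Averaging over $z$ under $\mu$ yields $\inf_xr^a(x)\ge\epsilon_a^2(A-D)$. This is the first inequality in (2).

*Step 3.* Definition 2 with $B=E$ gives $0\le r^b\le\lambda^b(E)/\epsilon_b$. Hence
$$C-A=(\nu-\mu,r^b)\le\|\nu-\mu\|\,\lambda^b(E)/\epsilon_b=\tilde D/\epsilon_b.\tag{7}$$
This gives the second inequalities in (1) and (2), and shows that (3) makes every denominator positive.

The monotonicity of $f_\delta$ and $f_\rho$ and the linearity of $f_\delta$ are read off from their formulas. For $n\ge1$ we have $\partial_D^nf_\delta\ge0$ and
$$\partial_D^nf_\rho=\frac{n!\,S}{\epsilon_a^2\,(C-\tilde D/\epsilon_b-D)^{n+1}}>0,$$
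which proves the remaining assertions. ∎
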